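\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{titlesec}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lag}{\mathbf{L}}
\newcommand{\acov}{\mathrm{acov}}
\newcommand{\pa}{\mathrm{pa}}

\titleformat{\section}[runin]{\normalsize\bfseries}{\thesection.}{0.5em}{}[.]
\titleformat{\subsection}[runin]{\normalsize\itshape}{\thesubsection.}{0.3em}{}[.]

\title{\large\textbf{A SHORT PROOF OF ASYMPTOTIC EFFICIENCY IN THE ESTIMATION OF FREQUENCY DOMAIN CAUSAL EFFECTS}}
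\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal effects between the components of a structural vector autoregressive (SVAR) process can be estimated from the sample autocovariances in many ways. For effects in the frequency domain, Reiter, Wahl, Hegerl and Runge showed that regressing each process on its lagged parents gives the smallest asymptotic covariance among all consistent and differentiable estimators, and that superfluous lags never lower this covariance. We give a short proof of both statements. It rests on one identity: the asymptotic covariance between the sample covariance matrix and a least squares score is a multiple of the corresponding derivative of the population covariance matrix. It follows that every competitor equals the least squares estimator plus an asymptotically independent error. The proof needs no change of parameters, no matrix inequality and no likelihood. It also covers non-Gaussian noise, and it identifies the optimal estimator when the time lags are only partly known.
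\end{abstract}

\section{Introduction}
A causal graph constrains the distribution of the observations, and so a causal effect can often be computed from that distribution by several different formulas. The formulas agree in the population but not in a sample, and one would like to know which of them is the most accurate. For linear structural equation models without hidden variables, Guo and Perkovi\'c \cite{GP} answered this question: among the consistent and differentiable functions of the sample covariance, recursive least squares along the graph is asymptotically optimal.

For systems that evolve in time, the corresponding models are the SVAR processes \cite{Lut}, whose causal effects can be described frequency by frequency through path functions \cite{RGWR}. Reiter, Wahl, Hegerl and Runge \cite[Theorem 1]{RWHR} extended the optimality of ordinary least squares (OLS) to these quantities. Their proof follows the plan of \cite{GP}. It constructs a diffeomorphism between autocovariances and the parameters of a saturated SVAR model, and rewrites the competing estimator in these parameters. Using the limit theorem for sample autocovariances \cite{Han}, it shows that the saturated OLS estimator has a block diagonal asymptotic covariance. It then determines part of the gradient of the competitor, and concludes with an inequality and an inversion formula for Schur complements.

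In this paper we show directly that the difference between a competitor and the OLS-based estimator is asymptotically uncorrelated with the latter. The saturated model, the diffeomorphism, the block structure and the Schur complements then play no part, and neither of the two covariance matrices under comparison has to be computed. What remains is a moment calculation for a single time step. Besides the delta method and Slutsky's lemma, the only limit theorem we quote is the central limit theorem for stationary martingale differences.

The ideas behind the argument have a long history. The link between efficiency and zero correlation is due to Rao \cite{Rao} and Hausman \cite{Hau}, and our key identity is an analogue of the generalised information equality \cite[Section 5]{NM}. Like \cite{GP,RWHR}, we differentiate the relation that expresses consistency. The martingale approximation is a special case of that of Gordin and Lif\v{s}ic \cite{GL}, and pairing it with a perturbation of the stationary law is familiar from the efficiency theory of Markov chains \cite{KSW}. For Gaussian noise one could also argue through the Cram\'er--Rao bound or the convolution theorem \cite{vdV}; see \cite[Section 5]{GP} for independent samples, and \cite{Por,Bos} for the efficiency of sample autocovariances. That route requires the likelihood and its information matrix on top of a limit theorem for the autocovariances. Here one recursion yields both the limit theorem and the identity. Gaussianity is not used, in line with what is known for independent samples \cite{BS,GP}.

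Section \ref{sec:prelim} fixes the model and the notation. In Section \ref{sec:dist} we state the identity, and in Section \ref{sec:eff} the efficiency theorem. Both are proved in full in Appendix \ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Graphical modelling}
We adopt the setting of \cite{RWHR}. Let $V$ be a finite set of processes and $\G$ a time series graph of order $p$, that is, a shift invariant directed acyclic graph on $V\times\Z$ with edges $u(t-k)\to v(t)$, where $0\le k\le p$. The pairs $(u,k)$ for which this edge is present form the set $\Lag^\G_v$. The edges with $k=0$ define the acyclic \emph{contemporaneous graph} $\G_0$, with parent sets $\pa_0(v)$. We order $V$ topologically with respect to $\G_0$. The \emph{process graph} $G$, with parent sets $\pa(v)$, has an edge $u\to v$ if $u\neq v$ and $(u,k)\in\Lag_v^\G$ for some $k$. It may contain cycles.

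Fix any $q\ge p$. A \emph{collection of time lagged relations} is a family $\Lag=\{\Lag_v\}_{v\in V}$ with
\begin{equation}\label{eq:lags}
\Lag_v^\G\subset\Lag_v\subset\big(\pa_0(v)\times\{0\}\big)\cup\big((\{v\}\cup\pa(v))\times\{1,\dots,q\}\big).
\end{equation}
We write $\R^\Lag$ for the space of coefficient vectors $\Phi=(\phi_{u,v}(k))$ with $\phi_{u,v}(k)=0$ unless $(u,k)\in\Lag_v$. If $\Lag'\subset\Lag''$, meaning $\Lag'_v\subset\Lag''_v$ for all $v$, then $\R^{\Lag'}\subset\R^{\Lag''}$. The true coefficient vector lies in $\R^{\Lag^\G}$, and hence in every $\R^\Lag$.

\subsection{Structural vector autoregressive processes}
Let the noise variables $\eta_v(t)$ be mutually independent and centred, with laws that do not depend on $t$, variances $\omega_v>0$ and finite fourth moments. This includes the Gaussian noise of \cite{RWHR}. We put $\Omega=\mathrm{diag}(\omega_v)$ and keep the law of the noise fixed. The SVAR equations for $\Phi\in\R^\Lag$ read
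\begin{equation}\label{eq:svar}
\X_v(t)=(\Phi^{\Lag_v})^\top\X^{\Lag_v}(t)+\eta_v(t),
\end{equation}
where $\Phi^{\Lag_v}=[\phi_{u,v}(k)]_{(u,k)\in\Lag_v}$ and $\X^{\Lag_v}(t)=[\X_u(t-k)]_{(u,k)\in\Lag_v}$. Solving them in topological order gives a recursion for the state $\Y(t)=[\X_u(t-k)]_{u\in V,\,0\le k\le q}$, namely
\begin{equation}\label{eq:state}
\Y(t)=A\Y(t-1)+B\eta(t),
\end{equation}
with matrices $A$ and $B$ that are polynomial in $\Phi$. We assume that $\Phi$ is \emph{stable}, i.e.\ that the spectral radius of $A$ is less than one. This is an open condition. The stationary solution $\Y(t)=\sum_{j\ge0}A^jB\eta(t-j)$ is centred and has finite fourth moments.

Order the noise variables first by time and then by the order on $V$. By \eqref{eq:lags} and \eqref{eq:svar},
\begin{equation}\label{eq:causal}
\X^{\Lag_v}(t)\text{ is a linear function of the noise variables that precede }\eta_v(t).
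\end{equation}
The covariance matrix of the state, and its estimate from a time series of length $T+q$, are
\[
\Gamma=\Gamma(\Phi)\coloneqq\E[\Y(t)\Y(t)^\top],\qquad \hat\Gamma\coloneqq\frac1T\sum_{t=1}^T\Y(t)\Y(t)^\top .
\]
The matrix $\Gamma$ is positive definite: in a non-trivial linear combination of the entries of $\Y(t)$, the noise variable of the latest entry that occurs cannot cancel, by \eqref{eq:causal}.

The OLS estimator is $\hat\Phi^\Lag=\beta^\Lag(\hat\Gamma)$, where $\beta^\Lag(M)=[(M_{\Lag_v,\Lag_v})^{-1}M_{\Lag_v,(v,0)}]_{v\in V}$. Multiply \eqref{eq:svar} by $\X^{\Lag_v}(t)$. Taking expectations gives
\begin{equation}\label{eq:popols}
\beta^\Lag(\Gamma(\Phi))=\Phi\qquad\text{for every stable }\Phi\in\R^\Lag,
\end{equation}
and taking sample averages gives
\begin{equation}\label{eq:ols}
\hat\Phi^{\Lag_v}-\Phi^{\Lag_v}=(\hat\Gamma_{\Lag_v,\Lag_v})^{-1}S_v,\qquad S_v\coloneqq\frac1T\sum_{t=1}^T\X^{\Lag_v}(t)\eta_v(t).
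\end{equation}
We call $S=[S_v]_{v\in V}$ the \emph{least squares score}. It has one entry for each coefficient $\phi_{u,v}(k)$ with $(u,k)\in\Lag_v$.

\subsection{Causal quantities in the frequency domain}\label{subsec:freq}
Fix a frequency $z$ on the complex unit circle and let $\varphi_{u,v}(z)=\sum_k\phi_{u,v}(k)z^k$. The internal function of $v$ and the link function of $u\to v$ are \cite{RGWR,RWHR}
\[
f_v(z)=(1-\varphi_{v,v}(z))^{-1},\qquad h_{u,v}(z)=\varphi_{u,v}(z)f_v(z).
\]
The \emph{path function} of a directed path on $G$, which may revisit vertices, is the product of its link functions. The \emph{weighted path function} has the internal function of the starting vertex as a further factor. The target $\tau=\tau(z;\Phi)$ is a vector of possibly infinite sums of (weighted) path functions, split into real and imaginary parts. We drop $z$ from the notation, and write $\hat\tau^\Lag=\tau(\hat\Phi^\Lag)$ for the OLS-based estimator.

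All we require of $\tau$ is that it be differentiable near the true $\Phi$ in each $\R^\Lag$. This is automatic under the assumptions of \cite{RWHR}, as we check in Appendix \ref{app:smooth}.

\section{Asymptotic distribution of the sample covariance}\label{sec:dist}
To first order, the error of any estimator considered below is linear in $\hat\Gamma-\Gamma$, and by \eqref{eq:ols} the error of OLS is linear in $S$. We therefore need to know how these two statistics covary.

\begin{proposition}\label{prop:key}
The map $\Phi\mapsto\Gamma(\Phi)$ is smooth on the stable part of $\R^\Lag$. For every stable $\Phi\in\R^\Lag$ there is a centred, jointly Gaussian pair $(W,Z)$ with $\sqrt T(\hat\Gamma-\Gamma,S)\to_d(W,Z)$, and
\begin{equation}\label{eq:key}
\E[W\,Z_{u,v}(k)]=\omega_v\,\frac{\partial\Gamma}{\partial\phi_{u,v}(k)}\qquad\text{for all }v\in V,\ (u,k)\in\Lag_v.
\end{equation}
\end{proposition}

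The reason for \eqref{eq:key} is that a change of $\phi_{u,v}(k)$ enters the system at the same place as the noise $\eta_v(t)$ does. The proof is in Appendix \ref{app:key}.

\section{Asymptotic efficiency}\label{sec:eff}
Let $\Phi$ be the true coefficient vector. We denote by $\T^\Lag$ the class of estimators $\hat\tau=F(\hat\Gamma)$ such that
\begin{enumerate}
\item[(i)] $F$ is differentiable on a neighbourhood of $\Gamma(\Phi)$ in the symmetric matrices, and
\item[(ii)] for every $\Phi'\in\R^\Lag$ near $\Phi$, the estimator $\hat\tau$ converges in probability to $\tau(\Phi')$ when the data are generated with $\Phi'$.
\end{enumerate}
It does not matter how $\hat\tau$ is defined when $\hat\Gamma$ falls outside that neighbourhood. We write $\acov$ for the covariance matrix, possibly singular, of the Gaussian limit of $\sqrt T$ times the estimation error.

The class $\T^{(q)}$ of \cite{RWHR} consists of the differentiable functions of the sample autocovariances $\hat\Sigma(0),\dots,\hat\Sigma(q)$ that are consistent for $\tau$ in the SVAR model with graph $\G$. The matrices $\hat\Sigma(k)=T^{-1}\sum_{t=1}^T\X(t)\X(t-k)^\top$ form the first block row of $\hat\Gamma$, so
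\begin{equation}\label{eq:classes}
\T^{(q)}\subset\T^{\Lag^\G}.
\end{equation}
The other usual conventions for $\hat\Sigma(k)$, concerning the range of summation, the divisor or centring, change it by $O_p(T^{-1})$ and affect no limit below.

\begin{example}\label{ex:iv}
Let $\X_u(t)=a\X_u(t-1)+\eta_u(t)$ and $\X_v(t)=\phi\X_u(t-1)+\eta_v(t)$ with $0<|a|<1$, scaled so that $\X_u(t)$ and $\eta_v(t)$ have variance one. The link function is $h_{u,v}(z)=\phi z$. The OLS estimator of $\phi$ has asymptotic variance $1$. The instrumental variable estimator $\hat\Sigma_{v,u}(2)/\hat\Sigma_{u,u}(1)$ yields another member of $\T^{(2)}$ and has asymptotic variance $a^{-2}$. To first order, the difference of the two estimators is the average of
\[
\eta_v(t)\big(a^{-1}\X_u(t-2)-\X_u(t-1)\big).
\]
This variable is uncorrelated with $\eta_v(t)\X_u(t-1)$, and its variance $a^{-2}-1$ is exactly the loss of efficiency.
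\end{example}

The same decomposition holds in general. Inequalities \eqref{eq:absolute} and \eqref{eq:relative} below are the two assertions of \cite[Theorem 1]{RWHR}. Asymptotic normality, which is a hypothesis there, is part of the conclusion.

\begin{theorem}\label{thm:main}
Let $\G$ be a time series graph of order $p$, let $q\ge p$, and let $\tau$ be as in Section \ref{subsec:freq}. For every $\Lag$ satisfying \eqref{eq:lags} we have $\hat\tau^\Lag\in\T^\Lag$. Every $\hat\tau\in\T^\Lag$ is asymptotically normal jointly with $\hat\tau^\Lag$, and
\begin{equation}\label{eq:pythagoras}
\acov(\hat\tau)=\acov(\hat\tau^\Lag)+\acov(\hat\tau-\hat\tau^\Lag).
\end{equation}
In particular, in the positive semi-definite order,
\begin{align}
\acov(\hat\tau)&\succeq\acov(\hat\tau^{\Lag^\G})&&\text{for every }\hat\tau\in\T^{(q)},\label{eq:absolute}\\
\acov(\hat\tau^{\Lag''})&\succeq\acov(\hat\tau^{\Lag'})&&\text{whenever }\Lag'\subset\Lag''\text{ both satisfy \eqref{eq:lags}}.\label{eq:relative}
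\end{align}
\end{theorem}

The proof is in Appendix \ref{app:main}.

\section{Discussion}
Two consistent estimators agree on the covariance matrices of the model, so the derivative of their difference vanishes in all directions tangent to the model. By Proposition \ref{prop:key}, the sample covariance covaries with the least squares score only in those directions. This is why OLS is efficient. Equation \eqref{eq:pythagoras} also settles the case of equality: a member of $\T^\Lag$ attains the bound if and only if it differs from $\hat\tau^\Lag$ by $o_p(T^{-1/2})$.

The discussion in \cite{RWHR} asks for the optimal estimator when the time series graph is only partly known. Theorem \ref{thm:main} answers this if the available information consists of $G$, $\G_0$ and the bound $q$. Let $\Lag$ be the largest collection allowed by \eqref{eq:lags}. A differentiable estimator that is consistent for all graphs compatible with this information belongs to $\T^\Lag$, so $\hat\tau^\Lag$ is optimal. Targets that involve the noise variances, such as spectral contributions, are treated in Remark \ref{rem:omega}.

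We have not considered unknown contemporaneous graphs or hidden processes. Moreover, the comparison is among functions of second moments. For non-Gaussian noise, estimators that use other features of the data can be more accurate.

\appendix
\section{Technical preliminaries}
\subsection{The martingale central limit theorem}
We use the following classical result. The vector form follows from the scalar form by the Cram\'er--Wold device.

\begin{theorem}[Billingsley \cite{Bil}, Ibragimov \cite{Ibr}]\label{thm:clt}
If $m(t)$ is a strictly stationary, ergodic and square integrable martingale difference sequence in $\R^n$, then $T^{-1/2}\sum_{t=1}^Tm(t)\to_d\mathcal N(\mathbf 0,\E[m(0)m(0)^\top])$.
\end{theorem}

Since the vectors $\eta(t)$ are independent and identically distributed, any fixed measurable function of $(\eta(t),\eta(t-1),\dots)$ is strictly stationary and ergodic.

\subsection{Differentiability of sums of path functions}\label{app:smooth}
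The standing assumption of \cite{RWHR} is $\lVert\Phi\rVert_1=\sum_{u,v,k}|\phi_{u,v}(k)|<1$. It makes $\tau$ smooth for arbitrary sets of paths. Indeed, choose $r$ with $\lVert\Phi\rVert_1<r<1$. For all complex coefficient vectors of $\ell^1$-norm less than $r$ we have
\[
|f_v|\le\frac1{1-r},\qquad\sum_{u\in\pa(v)}|h_{u,v}|\le\frac{r-|\varphi_{v,v}|}{1-|\varphi_{v,v}|}\le r .
\]
Hence the absolute values of the path functions of all paths of length $n$ with a given end point add up to at most $r^n$. Any sum of (weighted) path functions is therefore a uniformly convergent series of holomorphic functions of the coefficients, and so is holomorphic.

\section{Asymptotic theory}\label{app:proofs}
\subsection{Proof of Proposition \ref{prop:key}}\label{app:key}
Let $\Lambda(M)\coloneqq M-AMA^\top$. By stability this linear map is invertible, with inverse $M\mapsto\sum_{j\ge0}A^jM(A^j)^\top$. Taking covariances in \eqref{eq:state} gives the Lyapunov equation
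\begin{equation}\label{eq:lyap}
\Gamma=A\Gamma A^\top+B\Omega B^\top .
\end{equation}
Thus $\Gamma=\Lambda^{-1}(B\Omega B^\top)$ is smooth in $\Phi$.

\medskip\noindent\emph{The limit.}
Let $\F_t$ be generated by the noise up to time $t$, and put
\[
D(t)\coloneqq\Y(t)\Y(t)^\top-A\Y(t-1)\Y(t-1)^\top A^\top-B\Omega B^\top,\qquad s(t)\coloneqq[\X^{\Lag_v}(t)\eta_v(t)]_{v\in V}.
\]
By \eqref{eq:state} and \eqref{eq:causal}, both are martingale differences for $(\F_t)$. They are square integrable because the fourth moments are finite. The average of $s(t)$ is $S$. The average of $\Y(t-1)\Y(t-1)^\top$ differs from $\hat\Gamma$ by two boundary terms, so
\[
\frac1T\sum_{t=1}^TD(t)=\Lambda(\hat\Gamma-\Gamma)+O_p(T^{-1}).
\]
Theorem \ref{thm:clt} and the invertibility of $\Lambda$ give $\sqrt T(\hat\Gamma-\Gamma,S)\to_d(W,Z)$, where $(\Lambda(W),Z)$ is centred Gaussian with the same covariance as $(D(t),s(t))$.

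\medskip
It remains to check that the two sides of \eqref{eq:key} have the same image under $\Lambda$. Fix $v$ and $(u,k)\in\Lag_v$, let $b$ be the column of $B$ with index $v$, and abbreviate
\[
e=\eta_v(t),\qquad \xi=\X_u(t-k),\qquad c=\E[\xi\,\Y(t)].
\]

\noindent\emph{The left side.}
By \eqref{eq:state} and \eqref{eq:causal} we can write $\Y(t)=R+be$, where the pair $(R,\xi)$ is independent of $e$. In particular $\E[\xi R]=c$. The last two terms of $D(t)$ are $\F_{t-1}$-measurable and hence orthogonal to $\xi e$. Therefore
\[
\Lambda\big(\E[W\,Z_{u,v}(k)]\big)=\E[D(t)\,\xi e]=\E[(R+be)(R+be)^\top\xi e]=\omega_v(bc^\top+cb^\top),
\]
since the other two terms, $\E[e]\,\E[\xi RR^\top]$ and $\E[e^3]\,\E[\xi]\,bb^\top$, vanish.

\medskip\noindent\emph{The right side.}
Increase $\phi_{u,v}(k)$ by $\varepsilon$ and call the resulting matrices $A_\varepsilon$ and $B_\varepsilon$. Solve the modified equations at time $t$ in topological order, starting from the unmodified past $\Y(t-1)$. The value $\xi$ is unaffected, because it is determined before the equation for $v$ is reached. So the modification has the same effect as adding $\varepsilon\xi$ to $\eta_v(t)$:
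\[
A_\varepsilon\Y(t-1)+B_\varepsilon\eta(t)=\Y(t)+\varepsilon b\xi .
\]
Differentiating \eqref{eq:lyap} by the product rule now gives
\begin{align*}
\Lambda\Big(\frac{\partial\Gamma}{\partial\phi_{u,v}(k)}\Big)
&=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\big(A_\varepsilon\Gamma A_\varepsilon^\top+B_\varepsilon\Omega B_\varepsilon^\top\big)\\
&=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\mathrm{Cov}\big(\Y(t)+\varepsilon b\xi\big)=bc^\top+cb^\top .
\end{align*}
Comparison with the left side proves \eqref{eq:key}.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
By Proposition \ref{prop:key}, $\hat\Gamma$ converges in probability to $\Gamma(\Phi')$ under every stable $\Phi'\in\R^\Lag$. Given (i), condition (ii) is therefore equivalent to
\[
F(\Gamma(\Phi'))=\tau(\Phi')\qquad\text{for all }\Phi'\in\R^\Lag\text{ near }\Phi .
\]
By \eqref{eq:popols} this holds for the differentiable function $F^\Lag=\tau\circ\beta^\Lag$, so $\hat\tau^\Lag\in\T^\Lag$.

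Let $\hat\tau=F(\hat\Gamma)\in\T^\Lag$, and let the linear map $\Delta$ be the derivative of $F-F^\Lag$ at $\Gamma$. The function $F-F^\Lag$ vanishes at $\Gamma(\Phi')$ for all $\Phi'\in\R^\Lag$ near $\Phi$. Hence \eqref{eq:key} and the chain rule give, for every entry of $Z$,
\begin{equation}\label{eq:orth}
\E[\Delta(W)\,Z_{u,v}(k)]=\omega_v\,\Delta\Big(\frac{\partial\Gamma}{\partial\phi_{u,v}(k)}\Big)=0 .
\end{equation}
By \eqref{eq:ols}, Slutsky's lemma and the delta method \cite[Theorem 3.1]{vdV},
\[
\sqrt T\big(\hat\tau^\Lag-\tau,\ \hat\tau-\hat\tau^\Lag\big)\to_d\big(KZ,\ \Delta(W)\big)
\]
with the constant matrix $K=\nabla\tau(\Phi)\,\mathrm{diag}[(\Gamma_{\Lag_v,\Lag_v})^{-1}]_{v\in V}$. The two components of this Gaussian limit are uncorrelated by \eqref{eq:orth}, and their sum is the limit of $\sqrt T(\hat\tau-\tau)$. This proves \eqref{eq:pythagoras}.

The last term of \eqref{eq:pythagoras} is positive semi-definite. Taking $\Lag=\Lag^\G$ and using \eqref{eq:classes} gives \eqref{eq:absolute}. If $\Lag'\subset\Lag''$, then $\R^{\Lag'}\subset\R^{\Lag''}$, so $\hat\tau^{\Lag''}\in\T^{\Lag''}\subset\T^{\Lag'}$. Taking $\Lag=\Lag'$ gives \eqref{eq:relative}.\qed

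\begin{remark}\label{rem:omega}
The theorem extends to differentiable targets $\tau(\Phi,\Omega)$, provided that (ii) is also required under small rescalings of the noise components, and that $\hat\tau^\Lag$ estimates $\omega_v$ by the mean squared OLS residual $\hat\omega_v$. This is a smooth function of $\hat\Gamma$, and
\[
\hat\omega_v-\omega_v=\frac1T\sum_{t=1}^T(\eta_v(t)^2-\omega_v)-S_v^\top(\hat\Gamma_{\Lag_v,\Lag_v})^{-1}S_v,
\]
where the last term is $O_p(T^{-1})$. Append the martingale differences $\eta_v(t)^2-\omega_v$ to $s(t)$. Since $R$ is centred and independent of $e$, we have $\E[D(t)(e^2-\omega_v)]=\mathrm{Var}(e^2)\,bb^\top$, while \eqref{eq:lyap} gives $\Lambda(\partial\Gamma/\partial\omega_v)=bb^\top$. So the covariance of $W$ with the new entry of $Z$ is $\mathrm{Var}(e^2)\,\partial\Gamma/\partial\omega_v$, and the proof above applies with $K$ enlarged accordingly.
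\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{Bil} P.~Billingsley. The Lindeberg--L\'evy theorem for martingales. \emph{Proceedings of the American Mathematical Society}, 12:788--792, 1961.

\bibitem{Bos} G.~N. Boshnakov. On the asymptotic properties of multivariate sample autocovariances. \emph{Journal of Multivariate Analysis}, 92(1):42--52, 2005.

\bibitem{BS} M.~W. Browne and A.~Shapiro. Robustness of normal theory methods in the analysis of linear latent variate models. \emph{British Journal of Mathematical and Statistical Psychology}, 41:193--208, 1988.

\bibitem{GL} M.~I. Gordin and B.~A. Lif\v{s}ic. The central limit theorem for stationary Markov processes. \emph{Soviet Mathematics Doklady}, 19:392--394, 1978.

\bibitem{GP} F.~R. Guo and E.~Perkovi\'c. Efficient least squares for estimating total effects under linearity and causal sufficiency. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2008.03481.

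\bibitem{Han} E.~J. Hannan. The asymptotic distribution of serial covariances. \emph{The Annals of Statistics}, 4:396--399, 1976.

\bibitem{Hau} J.~A. Hausman. Specification tests in econometrics. \emph{Econometrica}, 46:1251--1271, 1978.

\bibitem{Ibr} I.~A. Ibragimov. A central limit theorem for a class of dependent random variables. \emph{Theory of Probability and its Applications}, 8:83--89, 1963.

\bibitem{KSW} M.~Kessler, A.~Schick and W.~Wefelmeyer. The information in the marginal law of a Markov chain. \emph{Bernoulli}, 7(2):243--266, 2001.

\bibitem{Lut} H.~L\"utkepohl. \emph{New Introduction to Multiple Time Series Analysis}. Springer, 2005.

\bibitem{NM} W.~K. Newey and D.~McFadden. Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume~IV, chapter~36. Elsevier, 1994.

\bibitem{Por} B.~Porat. Some asymptotic properties of the sample covariances of Gaussian autoregressive moving-average processes. \emph{Journal of Time Series Analysis}, 8:205--220, 1987.

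\bibitem{Rao} C.~R. Rao. \emph{Linear Statistical Inference and its Applications}. Wiley, 1965.

\bibitem{RGWR} N.-D. Reiter, A.~Gerhardus, J.~Wahl and J.~Runge. Formalising causal inference in time and frequency on process graphs with latent components. arXiv:2305.11561, 2023.

\bibitem{RWHR} N.-D. Reiter, J.~Wahl, G.~C. Hegerl and J.~Runge. Asymptotic uncertainty in the estimation of frequency domain causal effects for linear processes. arXiv:2406.18191, 2024.

\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
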